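# A Gittins Type Index Theorem for Evolving Graphs with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Summary.** A Decision Maker (DM) tests the edges of a finite forest one at a time. A test brings a reward, and it either terminates the process or releases a random set of new edges. Presman and Sonin showed that a priority rule is optimal when the joint law of each of these sets is known. We ask how much of this knowledge is needed if the DM maximizes her guaranteed expected reward. We describe all compact sets of possible laws that preserve the index theorem. When the DM knows the joint laws of certain groups of sibling edges, the theorem holds for all data if and only if any two maximal groups differ by the exchange of one edge. Thus the individual release probabilities are enough, while the additional knowledge of pairs can destroy the theorem. With individual probabilities, the indices of $n$ edges can be calculated in $O(n\log n)$ operations. With disjoint pairs the problem is NP-hard.

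*Key words:* Markov Decision Process, Gittins Index, Priority rules, Given marginals, Branching bandits.

## 1 Introduction

This paper has two aims. The first is to find out which partial information about a randomly evolving graph still leads to an optimal index strategy. The second is to calculate that strategy.

Index strategies for trials that may terminate the process go back to Mitten [10]. Denardo et al. [6] placed such trials on a forest, where a successful test releases all the next edges together (see also [14]). Presman and Sonin [12] allowed a test to release an arbitrary random subset of the next edges. An edge with $d$ successors then carries $2^d$ probabilities. A DM may well know the chance that each new line of work will open, and know little about which lines open together. This is the situation we study.

Uncertainty about transition laws usually destroys the Gittins theorem. The robust index strategies of Caro and Das Gupta [4] and of Kim and Lim [9] are in general suboptimal. Cohen and Treetanthiploet [5] recover an index theorem by weakening the notion of optimality. We keep the ordinary maximin criterion (see Iyengar [7]) and obtain a necessary and sufficient condition.

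The proof of sufficiency is short and uses familiar ideas. Its basis is Whittle's product formula and verification argument [18]. Reduction to a single least favourable law appears in optimal stopping, for example in Riedel [13]. Weber [16] proved that the value of a bandit problem is submodular in the set of arms, and nested random sets are known to minimize submodular expectations under given marginals (see Agrawal et al. [1]). Bounds for several particular systems of overlapping marginals are treated by Joe [8, Ch. 3]. To our knowledge the index theorem under unknown dependence, its converse, and the classification of all systems of marginals are new.

Section 2 recalls the model of [12], and Section 3 states our model and results. Section 4 explains the main idea. Section 5 contains auxiliary statements, Sections 6 and 7 the main proofs, and Section 8 the algorithm. Section 9 treats discounted branching bandits. The hardness proof is in the Appendix.

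## 2 The Multiple Forest (MF) model with known laws

A finite directed forest is given. Let $N(e)$ be the set of edges immediately following an edge $e$, and let $T(e)$ consist of $e$ and all edges that follow it. A *state* $x$ is a set of available edges, none of which follows another.

A *law* on a finite set $N$ is a vector $p=(p_D)_{D\subset N}$ with
$$p_D\ge 0,\qquad q(p):=1-\sum_D p_D\ge 0 .$$
Each edge $e$ has a real reward $r(e)$ and a law $p$ on $N(e)$. At state $x$ the DM either quits, receiving nothing more, or tests some $e\in x$ and receives $r(e)$. After the test the process terminates with probability $q(p)$, and moves to $(x\setminus e)\cup D$ with probability $p_D$.

A *priority rule* (PR) is a list of some of the edges. It tests the first available edge of the list and quits if there is none. The *index* of $e$ is
$$\sup_\pi R^\pi(e)/Q^\pi(e). \tag{1}$$
Here $\pi$ starts at $\{e\}$ by testing $e$, $R^\pi(e)$ is its expected reward, and $Q^\pi(e)>0$ is its probability of termination. By Theorem 1(a) of [12], it is optimal at every state to follow the list of edges with positive index, taken in decreasing order of index.

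## 3 The Uncertain Forest (UF) model. Formulation and results

Now the DM knows only a nonempty compact set $\mathcal P(e)$ of laws for each edge. To keep indices finite, we assume that $r(e)\le0$ whenever all laws in $\mathcal P(e)$ have $q(p)=0$.

When $e$ is tested, Nature selects a law from $\mathcal P(e)$, and the DM sees only the outcome. Let $R(x,\pi,\nu)$ be the expected total reward from $x$ under a strategy $\pi$ of the DM and a strategy $\nu$ of Nature. We say that $\pi$ is *optimal at $x$* if it maximizes the *guarantee* $\inf_\nu R(x,\pi,\nu)$.

There are two versions of this problem. In one, Nature fixes all laws in advance. In the other, its choice may depend on the whole history. **All our theorems hold in both versions.** We say that *the index theorem holds* in a model if a single PR is optimal at every state.

For $A\subset N$ define the *hitting probability*
$$h_p(A)=\sum_{D:\,D\cap A\neq\emptyset}p_D .$$
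We call $p^*\in\mathcal P$ a *worst law* of $\mathcal P$ if
$$q(p^*)\ge q(p)\quad\text{and}\quad h_{p^*}(A)\le h_p(A)\qquad\text{for all } p\in\mathcal P,\ A\subset N. \tag{2}$$
This condition involves neither the rewards nor the rest of the forest.

**Theorem 1.** *Suppose that every $\mathcal P(e)$ has a worst law, and let $\nu^*$ always select these laws. Calculate the indices (1) in the MF-model given by $\nu^*$. Let $\pi^*$ list the edges of positive index in nonincreasing order of index. Then for all $x,\pi,\nu$*
$$R(x,\pi,\nu^*)\le R(x,\pi^*,\nu^*)\le R(x,\pi^*,\nu). \tag{3}$$
*In particular, $\pi^*$ is optimal at every state.*

**Theorem 2.** *Let $\mathcal P$ be a nonempty compact set of laws on $N$ with no worst law. Then the index theorem fails in some UF-model in which one edge $e$ has $N(e)=N$ and $\mathcal P(e)=\mathcal P$, and the laws of all other edges are known.*

Let $\mathcal F$ be a nonempty family of subsets of $N$, none containing another. Suppose the DM knows the law of $D\cap F$ for each $F\in\mathcal F$. The laws compatible with this information form an *$\mathcal F$-class*. Formally, $p$ and $p'$ are in the same class if
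$$\sum_{D:\,D\cap F=B}p_D=\sum_{D:\,D\cap F=B}p'_D\qquad\text{for all }F\in\mathcal F,\ B\subset F .$$
All laws in a class have the same termination probability.

**Theorem 3.** *Every $\mathcal F$-class has a worst law if and only if*
$$|F'\setminus F|\le 1\qquad\text{for all }F,F'\in\mathcal F. \tag{4}$$

Together the three theorems show that information of the form $\mathcal F$ preserves the index theorem for all data exactly when (4) holds.

**Corollary 1.** *Suppose the DM knows the joint law of every $k$ of the $d$ successors of an edge, $1\le k\le d$. This information preserves the index theorem for all data if and only if $k=1$ or $k\ge d-1$.*

For $k=1$ the worst law is *nested*. Number the successors $f_1,\dots,f_d$ so that their release probabilities satisfy $\mu_1\ge\dots\ge\mu_d$, and put $\mu_0=1-q$, $\mu_{d+1}=0$. Then
$$p^*_{\{f_1,\dots,f_i\}}=\mu_i-\mu_{i+1},\qquad i=0,\dots,d. \tag{5}$$

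**Theorem 4.** (a) *Suppose that only the termination probabilities and the individual release probabilities are known. Then $\pi^*$ and all positive indices of a forest with $n$ edges can be calculated in $O(n\log n)$ arithmetic operations and comparisons.*

(b) *Suppose that one edge has an $\mathcal F$-class with $\mathcal F$ consisting of disjoint pairs, and all other laws are known. For rational data it is NP-hard to decide whether quitting at once is optimal.*

## 4 The main idea and three elementary situations

For $y\in[0,1]^N$ put $y^D=\prod_{f\in D}y_f$ and
$$H_p(y)=\sum_D p_D(1-y^D). \tag{6}$$
We shall see that a law affects the reward only through $q(p)$ and the values of $H_p$ along an increasing path in the cube. The subtrees following the edge determine the path. The other available edges determine the weights given to its points. If Nature prefers different laws at different points, then the merit of an edge depends on what else is available.

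In the following illustrations $q=0$.

(a) There are two successors with known marginals. The only unknown is the probability $t$ that both are released, and it enters (6) as $-t(1-y_1)(1-y_2)$. Nature always takes $t$ as large as possible.

(b) There are three successors and all pairs are known. The only unknown is the probability $t$ that all three are released. It enters as $t(1-y_1)(1-y_2)(1-y_3)$, so Nature always takes it as small as possible.

(c) Exactly one of $a,b$ is released, each with probability $1/2$. A third successor $s$ is released with probability $1/2$, and its relation to the pair is unknown. The unknown parameter now multiplies $(y_a-y_b)(1-y_s)$, which changes sign. Nature wants to release $s$ together with the better of $a$ and $b$, and which is better depends on the state.

## 5 Auxiliary results

**Lemma 1.** *A law $p^*\in\mathcal P$ is worst if and only if it maximizes $q(p)$ and minimizes $H_p(y)$ for every $y\in[0,1]^N$.*

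Proof. At the vertex of the cube whose zero coordinates form the set $A$, we have $H_p(y)=h_p(A)$. The function $H_p-H_{p^*}$ is affine in each coordinate. So it is nonnegative on the cube if and only if it is nonnegative at the vertices. ∎

Suppose that all edges of $T(e)$ have worst laws. Starting from the leaves, we define a number $\alpha(e)\ge 0$ and a function $\varphi_e$ on $[0,\infty)$, called the *curve* of $e$. For a set $D$ write $\varphi_D=\prod_{f\in D}\varphi_f$. If $p^*$ is the worst law at $e$ and $q^*=q(p^*)$, put
$$g_e(u)=\sum_D p^*_D\varphi_D(u),\qquad W_e(z)=r(e)+(1-q^*)z+\int_z^\infty\big(1-q^*-g_e(u)\big)\,du, \tag{7}$$
$$\alpha(e)=\min\{z\ge0: W_e(z)\le z\},\qquad \varphi_e(u)=\begin{cases}g_e(u),&u<\alpha(e),\\ 1,&u\ge\alpha(e).\end{cases} \tag{8}$$

By induction, each curve is a nondecreasing step function with values in $[0,1]$ that is eventually equal to $1$. Indeed, $W_e(z)-z$ has slope $g_e(z)-1\le0$ and equals $r(e)-q^*z$ for large $z$. Our assumption on rewards therefore makes $\alpha(e)$ finite. If $\alpha(e)>0$, then $W_e(\alpha(e))=\alpha(e)$. Hence in all cases
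$$\int_0^\infty(1-\varphi_e)\,du=\max\{0,W_e(0)\}. \tag{9}$$

Define
$$U(x)=\int_0^\infty(1-\varphi_x)\,du,\qquad J_p(x,e)=r(e)+\sum_Dp_D\,U\big((x\setminus e)\cup D\big).$$
Write $w=\varphi_{x\setminus e}$ and $y(u)=(\varphi_f(u))_{f\in N(e)}$. Since $1-wy^D=(1-w)+w(1-y^D)$, we have
$$J_p(x,e)=r(e)+\int_0^\infty\Big[(1-w(u))(1-q(p))+w(u)H_p(y(u))\Big]du. \tag{10}$$
This formula does not require a worst law at $e$ itself.

**Lemma 2.** *Suppose that all edges have worst laws. Let $e\in x$, and let $p^*$ be the worst law at $e$. Then $J_p(x,e)\ge J_{p^*}(x,e)$ for all $p\in\mathcal P(e)$. Also $J_{p^*}(x,e)\le U(x)$, with equality if $\alpha(e)$ is positive and maximal in $x$.*

Proof. The first statement follows from (10) and Lemma 1. By (7) and (9),
$$J_{p^*}(x,e)=W_e(0)+\int_0^\infty(1-w)g_e\,du,$$
$$U(x)=\max\{0,W_e(0)\}+\int_0^\infty(1-w)\varphi_e\,du .$$
Subtracting gives
$$U(x)-J_{p^*}(x,e)=\max\{0,-W_e(0)\}+\int_{\alpha(e)}^\infty(1-w)(1-g_e)\,du\ge 0 .$$
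If $\alpha(e)>0$, the first term vanishes. If $\alpha(e)$ is maximal in $x$, then $w=1$ on $[\alpha(e),\infty)$ and the second term vanishes. ∎

**Lemma 3.** *Let $\varphi:[0,\infty)\to[0,1]$ be a nondecreasing right-continuous step function with finitely many jumps, eventually equal to $1$. Then $\varphi$ is the curve of an edge $f$ for which all laws in $T(f)$ are known.*

Proof. For each jump point $v>0$ take a leaf with termination probability $q=1-\varphi(v-)/\varphi(v)$ and reward $vq$. Its curve equals $1-q$ before $v$ and $1$ from $v$ on. The product of these curves is $\varphi$. Let $f$ have reward $0$ and release all these leaves with certainty. Then $g_f=\varphi$ and $W_f(z)-z=\int_z^\infty(1-\varphi)\,du$, so $\varphi_f=\varphi$. ∎

## 6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** First let $\pi^*$ be the PR based on the numbers $\alpha(e)$ from (8). We use induction on the number of edges in $\bigcup_{e\in x}T(e)$.

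Since $U(x)\ge0$ and $U(x)\ge J_{p^*}(x,e)$ for all $e\in x$, we get $R(x,\pi,\nu^*)\le U(x)$ for every $\pi$.

If $\pi^*$ quits at $x$, then all curves in $x$ equal $1$, and $U(x)=0$. If it tests $e$, then Lemma 2 gives $J_p(x,e)\ge U(x)$ whichever law Nature selects. Hence $R(x,\pi^*,\nu)\ge U(x)$ for every $\nu$. This proves (3), with middle term $U(x)$.

It remains to identify $\alpha(e)$. Add a separate leaf with termination probability $1$ and reward $z>0$. Testing it amounts to quitting with payment $z$, and its curve vanishes on $[0,z)$. By (10), the best reward under $\nu^*$ from this leaf and $e$, with $e$ tested first, is $W_e(z)$. Therefore
$$W_e(z)-z=\max_\pi\,[R^\pi(e)-zQ^\pi(e)].$$
A strategy with $Q^\pi(e)=0$ has $R^\pi(e)\le0$. Thus $z<\alpha(e)$ exactly when $z$ is less than (1), so $\alpha(e)$ is the positive part of the index. ∎

**Proof of Theorem 2.** Suppose that the index theorem holds in every model described in the statement. We construct a worst law in three steps.

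*Step 1. A common minimizer for two functionals.* Let $y(u)=(\varphi_f(u))_{f\in N}$ be any vector of functions as in Lemma 3, and put
$$L_p(z)=z(1-q(p))+\int_z^\infty H_p(y(u))\,du .$$
We claim that for every $c>0$ some $p\in\mathcal P$ minimizes both $L_p(0)$ and $L_p(c)$.

If this is false, then by compactness
$$\gamma:=\min_p\,[L_p(0)+L_p(c)]-\min_pL_p(0)-\min_pL_p(c)>0 .$$
Choose $0<\theta<\min\{c,\gamma/2\}$ and build a forest with three roots.

- The edge $e$ has $\mathcal P(e)=\mathcal P$ and $r(e)=c-\theta-\min_pL_p(c)$. Its successors have the curves $\varphi_f$, as provided by Lemma 3.
- The leaf $\ell$ has termination probability $1/2$ and reward $c/2$.
- The leaf $\ell'$ has termination probability $1$ and reward $c-\theta$.

If $q(p)=0$ throughout $\mathcal P$, then $L_p(c)\ge c$ and $r(e)<0$. So our assumption on rewards holds.

Put $m=r(e)+\min_pL_p(0)$. Since $L_p(c)\le L_p(0)+c$, we have $m\ge-\theta$. Once $e$ has been tested, all remaining laws are known. By the proof of Theorem 1, the best reward from testing $e$ first under the law $p$ is therefore (10). It is attained by a continuation that does not depend on $p$.

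Consider the state $\{e,\ell,\ell'\}$. Here $w=1$ on $[c,\infty)$. Since $H_p\le1-q(p)$, expression (10) is at most $r(e)+L_p(c)$. Thus starting with $e$ guarantees at most $c-\theta$. The same bound holds for starting with $\ell'$ and for quitting. Testing $\ell$ and then $\ell'$ gives $c-\theta/2$. Hence a PR optimal at this state starts with $\ell$.

The same PR then starts with $\ell$ at the state $\{e,\ell\}$. Its guarantee there is at most
$$\tfrac12\big(c+\max\{0,m\}\big)\le\tfrac12(c+m+\theta).$$
At this state $w=1/2$ on $[0,c)$ and $w=1$ afterwards. So starting with $e$ guarantees
$$r(e)+\tfrac12\min_p\,[L_p(0)+L_p(c)]=\tfrac12(m+c-\theta+\gamma),$$
which is strictly larger. No PR is optimal at both states, and this contradiction proves the claim.

*Step 2. A common minimizer along a chain.* Let $y^1\le\dots\le y^k$ be points of the cube, ordered coordinatewise. We claim that some law minimizes $1-q(p)$ and all the $H_p(y^j)$ simultaneously.

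For $k=0$ this follows from compactness. For $k\ge1$ we may assume by induction that the compact set $\mathcal Q$ of common minimizers of $1-q(p),H_p(y^2),\dots,H_p(y^k)$ is nonempty. Let $y(u)$ equal $y^1$ on $[0,1)$, then $y^2,\dots,y^k$ on consecutive intervals of length $\varepsilon$, and $(1,\dots,1)$ afterwards. Then
$$L_p(1)=1-q(p)+\varepsilon\sum_{j\ge2}H_p(y^j),\qquad L_p(0)=H_p(y^1)+\varepsilon\sum_{j\ge2}H_p(y^j).$$
The set of minimizers of $L_p(1)$ is exactly $\mathcal Q$. By Step 1, some $p_\varepsilon\in\mathcal Q$ minimizes $L_p(0)$ over $\mathcal P$. Any limit point of $p_\varepsilon$ as $\varepsilon\to0$ lies in $\mathcal Q$ and minimizes $H_p(y^1)$. This proves the claim. By the finite intersection property it also holds for infinite chains.

*Step 3. One chain determines the minimizer.* Number the elements of $N$ as $0,\dots,d-1$, and consider the chain
$$\eta(t)=(t,t^2,t^4,\dots,t^{2^{d-1}}),\qquad 0\le t\le1 .$$
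Different sets $D$ give different powers $\eta(t)^D$ of $t$. Consequently the values of $H_p(\eta(t))$ on any interval determine all $p_D$ with $D\ne\emptyset$, and hence the whole function $H_p$.

Let $p^*$ be the law provided by Step 2 for this chain. For $y\in[0,1)^N$ choose $t_0<1$ with $y\le\eta(t_0)$. Let $p'$ be the law provided by Step 2 for the chain $\{y\}\cup\{\eta(t):t\ge t_0\}$. Both laws minimize $H_p(\eta(t))$ for $t\ge t_0$, so $H_{p'}=H_{p^*}$. Therefore $p^*$ minimizes $H_p(y)$. By continuity this holds on the closed cube. Since $p^*$ also maximizes $q(p)$, it is a worst law by Lemma 1. ∎

## 7 Proof of Theorem 3

A class with $q=1$ consists of one law. In any other class we may rescale so that $q=0$.

We may also assume that $N=N_0:=\bigcup_{F\in\mathcal F}F$. Indeed, a worst law on $N_0$ remains worst when viewed as a law on $N$. Conversely, if $D$ has a worst law on $N$, then $D\cap N_0$ has a worst law on $N_0$.

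**Sufficiency.** If $\mathcal F$ has one member, each class consists of one law. Otherwise (4) implies that all members have the same size, and two of them can be written as $K\cup\{a\}$ and $K\cup\{b\}$.

By (4), a member that omits some $k\in K$ must equal $(K\setminus\{k\})\cup\{a,b\}$. Such a member cannot coexist with $K\cup\{c\}$ for $c\notin K\cup\{a,b\}$. So either all members contain $K$, or all lie in $K\cup\{a,b\}$. These are the two familiar kinds of clique in a Johnson graph.

*Case (A): $\mathcal F=\{K\cup\{f\}:f\in N\setminus K\}$.* A class specifies the law of $B=D\cap K$ and the conditional probabilities $\mu_B(f)=P(f\in D\mid B)$. Draw $B$ and an independent variable $\xi$ uniform on $(0,1)$, and release
$$D=B\cup\{f\in N\setminus K:\xi\le\mu_B(f)\}.$$
This law belongs to the class. Under any law of the class, the conditional probability of hitting $A$ given $B$ is $1$ if $A\cap B\neq\emptyset$. Otherwise it is at least $\max_{f\in A\setminus K}\mu_B(f)$, where an empty maximum is $0$. Our law attains these bounds, so it is worst. For $K=\emptyset$ it is (5).

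*Case (B): $\mathcal F=\{N\setminus\{f\}:f\in C\}$ for some $C\subset N$.* Two laws $p$ and $p+\delta$ are in the same class exactly when $\delta_D+\delta_{D\cup\{f\}}=0$ for all $D$ and all $f\in C\setminus D$. Equivalently, there are numbers $t_B$ such that
$$\delta_{B\cup S}=(-1)^{|S|}t_B\qquad(B\subset N\setminus C,\ S\subset C). \tag{11}$$
Nonnegativity of $p+\delta$ restricts each $t_B$ separately to a closed interval. Moreover,
$$H_{p+\delta}(y)=H_p(y)-\sum_Bt_B\,y^B\prod_{f\in C}(1-y_f).$$
By Lemma 1 we obtain a worst law by giving every $t_B$ its largest value, $\min\{p_{B\cup S}:|S|\text{ odd}\}$.

**Necessity.** Suppose that $F'\setminus F$ contains two different elements $a,b$. Choose a minimal set $S\subset F$ such that neither $S\cup\{a\}$ nor $S\cup\{b\}$ lies in a member of $\mathcal F$. Such a set exists because $F$ itself has this property. It is nonempty because $a\in F'$.

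For $-1\le t\le1$ define a law $p^t$ by
$$p^t_{B\cup\{a\}}=\frac{1+(-1)^{|B|}t}{2^{|S|+1}},\qquad p^t_{B\cup\{b\}}=\frac{1-(-1)^{|B|}t}{2^{|S|+1}}\qquad(B\subset S),$$
with zero probability for all other sets. We show that these laws form exactly one $\mathcal F$-class.

A member of $\mathcal F$ either omits an element of $S$, or contains $S$ and omits both $a$ and $b$. In either case the terms containing $t$ cancel in its marginal. So all $p^t$ lie in the class of $p^0$.

Conversely, let $p$ lie in this class. It never releases an element outside $S\cup\{a,b\}$. It releases exactly one of $a,b$, because both belong to $F'$. Thus $p$ is determined by its marginal on $S\cup\{a\}$.

Its marginal on $S$ is fixed because $S\subset F$. For each $s\in S$, minimality of $S$ fixes its marginal on $(S\setminus\{s\})\cup\{a\}$ or on $(S\setminus\{s\})\cup\{b\}$, and either of these determines the other. Applying (11) with $S\cup\{a\}$ in place of both $N$ and $C$ gives $p=p^t$ for some $t$.

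Finally,
$$h_{p^t}(S\cup\{a\})=1-\frac{1-t}{2^{|S|+1}},\qquad h_{p^t}(S\cup\{b\})=1-\frac{1+t}{2^{|S|+1}} .$$
The first is minimal only at $t=-1$, and the second only at $t=1$. So this class has no worst law. ∎

## 8 A recursive algorithm to calculate $\alpha(e)$

We prove Theorem 4(a) by calculating the curves from the leaves to the roots. Sort the successors of each edge as in (5), at a total cost of $O(n\log n)$. Then $g_e=\psi_0$, where
$$\psi_d=\mu_d,\qquad \psi_{i-1}=(\mu_{i-1}-\mu_i)+\varphi_{f_i}\psi_i\quad(i=d,\dots,1). \tag{12}$$
Each curve is used once. A new breakpoint appears only in (8), at most one for each edge. So a function built from $m$ edges has at most $m$ breakpoints.

Store the pieces of a step function in a balanced search tree ordered by position. Each node carries a pending affine map for the values in its subtree, which is passed to its children when the node is visited. An affine change of all values takes $O(1)$ operations. Splitting at a point and joining adjacent parts take logarithmic time.

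*Products.* Suppose that the two factors in (12) are built from $k$ and $m$ edges, $1\le k\le m$. Read the breakpoints of the first into an array. Split the second at their median, treat the two parts recursively, and join the results. Where the first factor is constant, multiplication is a single affine map.

The recursion has depth at most $\lceil\log_2(k+1)\rceil$. At depth $j$ there are at most $2^j$ trees, of total size $O(m)$. By concavity of the logarithm they cost $O(2^j\log(2+m/2^j))$. Summing over $j$ gives $O(k\log(1+m/k))$, the bound familiar from the merging of balanced trees [3]. Since
$$k\log(1+m/k)\le(k+m)\log(k+m)-k\log k-m\log m,$$
the costs of all products telescope to $O(n\log n)$.

*Indices.* Beyond the last breakpoint, $W_e(z)-z=r(e)-q^*z$. Move to the left, updating this quantity with the slope $g_e-1$. Delete each piece at whose left end it is nonpositive. At the first piece where it becomes positive, solve a linear equation for $\alpha(e)$. If there is no such piece, then $\alpha(e)=0$. Append the value $1$ on $[\alpha(e),\infty)$ to obtain $\varphi_e$.

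Each breakpoint is deleted at most once, so these steps cost $O(n\log n)$ in total. Sorting the indices gives $\pi^*$. ∎

When the successors of each edge have equal release probabilities, (5) releases all or none of them. So the algorithm also solves the model of [6] with linear utility. For comparison, the bound stated in [12] is quadratic. The recent algorithm of Tan et al. [15] for a discounted series-parallel model takes time proportional to size times depth.

**Example.** A root $e$ has reward $-3$ and never terminates the process. It releases three leaves with probabilities $1/2,1/2,1/4$. Their rewards are $8,10,12$, and each terminates with certainty. A second root $\ell$ is a leaf with reward $6$ that also terminates with certainty.

By (12), $g_e$ equals $1/2$ on $[0,10)$, $3/4$ on $[10,12)$, and $1$ afterwards. The function $W_e(z)-z$ equals $-3$ at $z=12$, equals $-5/2$ at $z=10$, and vanishes at $z=5$. Thus $\alpha(e)=5$, and $\pi^*$ tests $\ell$ and receives $6$.

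A DM who assumes independence assigns to $e$ the index $84/13>6$ and tests it first. Under the nested law she receives only $11/2$.

## 9 Connection with branching bandits and concluding remarks

In a discounted *branching bandit* there are finitely many types of trial, and a state is a vector of counts. A tested trial of type $e$ pays $r(e)$ and is replaced by a random vector $D=(D_f)$ of offspring. We assume known bounds $0\le D_f\le K_f$, with $K_f\ge1$. We regard the discount factor $\beta<1$ as a survival probability, so $q=1-\beta$. For known laws, some priority order on the types is optimal at every state (Weiss [17]). Quitting is represented by a self-reproducing type with zero reward.

**Theorem 5.** *Suppose that for each type the DM's information about the offspring, given survival, has one of the following forms:*

(a) *the law of each count $D_f$ separately;*

(b) *the mean of each count $D_f$;*

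(c) *all offspring are of one given type, and the first $m$ moments of their number are known.*

*Then (3) holds for some fixed laws $\nu^*$ and some priority rule $\pi^*$ on the types.*

Proof. Define $H_p$ by (6) with $y^D=\prod_fy_f^{D_f}$. We first find a law $p^*$ that minimizes $H_p$ on the whole cube. Probabilities are conditional on survival.

(a) Take independent variables $G_f$, independent of $D$, with $P(G_f\ge j)=y_f^j$. Then $1-Ey^D$ is the probability that $D_f>G_f$ for some $f$. Given $G$, this probability is at least $\max_fP(D_f>G_f\mid G)$. Equality holds when all counts are nondecreasing functions of one uniform variable.

(b) Given $D$, replace each $D_f$ independently by $K_f$ with probability $D_f/K_f$, and by $0$ otherwise. This preserves the means, and by convexity it does not decrease $Ey^D$. The marginal laws are now determined by the means, so (a) applies.

(c) This is the classical discrete moment problem (see [11]). Let $K$ bound the number of offspring. If $m\ge K$, the moments determine the law, so assume $m<K$. For $0<y<1$, maximizing $Ey^D$ is a linear program. It has a feasible basis $B\subset\{0,\dots,K\}$, $|B|=m+1$, such that the polynomial $P$ interpolating $j\mapsto y^j$ on $B$ satisfies $P(j)\ge y^j$ for $j=0,\dots,K$. This property certifies optimality.

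The difference $y^j-P(j)$ equals $\prod_{b\in B}(j-b)$ times a divided difference of order $m+1$. That divided difference has sign $(-1)^{m+1}$ for every $y\in(0,1)$. Hence the same basis is optimal for all these $y$, and by continuity at the endpoints.

Now let $V$ be the value under the laws $p^*$, and let $\pi^*$ be an optimal priority rule for them. Unfold every trial of a state $x$ into a tree of $k$ generations, and let $V_k(x)$ be the value of this MF-model. Trials of the same type in $x$ then have the same curve. The calculation in (10) gives, for every $x$ and every admissible $p$,
$$\sum_Dp_DV_k(x+D)\ge\sum_Dp^*_DV_k(x+D).$$
Since $|V-V_k|\le2\beta^k\max|r|/(1-\beta)$, the same inequality holds for $V$.

Thus, whenever $\pi^*$ tests a trial, its reward plus the expected next value of $V$ is at least the current value, whatever Nature does. When $\pi^*$ quits, $V=0$. Iterating, and using boundedness of $V$ and $\beta<1$, we get $R(x,\pi^*,\nu)\ge V(x)$. The other half of (3) is the optimality of $\pi^*$ under $\nu^*$. ∎

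When Nature may use the history, different trials can be dependent, but the DM's information must remain valid conditionally on the past. This requirement cannot be dropped.

Take two roots with reward $-1$ and no termination. Each releases with probability $1/2$ a terminating leaf with reward $8$. Each root alone is worth $3$, so a PR optimal at every state must list both. If their outcomes always coincide, that PR earns at most $5/2$ from the pair, while ignoring one root guarantees $3$. We leave open the form of optimal strategies when only unconditional probabilities are known.

## 10 Appendix

**Proof of Theorem 4(b).** Nature faces a multimarginal transport problem whose cost is a sum of products. Hardness of such problems was studied by Altschuler and Boix-Adserà [2]. Our factors must also be monotone curves, so we give a direct reduction from MAX-CUT.

Take a graph with vertices $1,\dots,k$ and $m\ge1$ edges, and an integer $M$ with $1\le M\le m$. Our root $e$ never terminates the process. Its successors are $(i,0)$ and $(i,1)$ for $i=1,\dots,k$. The DM knows that exactly one member of each pair is released, each with probability $1/2$. The released set $D_\sigma$ is thus described by a vector $\sigma\in\{0,1\}^k$ with uniform one-dimensional marginals.

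Number the ordered pairs of adjacent vertices by $j=0,\dots,2m-1$. Let $v_j(i,s)$ equal $1+s$ if $i$ is the first vertex of pair $j$, equal $2-s$ if $i$ is its second vertex, and equal $1$ otherwise.

Divide an interval $[0,L)$ into consecutive intervals $I_j$ of lengths $2^{k(2m-j)}$. Put
$$\varphi_{(i,s)}(u)=2^{j-2m}v_j(i,s)\quad(u\in I_j),\qquad \varphi_{(i,s)}(u)=1\quad(u\ge L).$$
Since $v_j\in\{1,2\}$, these functions are nondecreasing and at most $1$. Lemma 3 realizes them by subtrees with rational data of polynomial length.

If pair $j$ is $(i,l)$, then
$$\int_{I_j}\varphi_{D_\sigma}\,du=(1+\sigma_i)(2-\sigma_l).$$
The two orientations of a graph edge together contribute $4$ if $\sigma_i=\sigma_l$, and $5$ otherwise. Hence
$$U(D_\sigma)=L-4m-\operatorname{cut}(\sigma),$$
where $\operatorname{cut}(\sigma)$ is the number of graph edges whose ends have different labels.

Let $M^*$ be the size of a maximum cut. Choosing a maximum cut or its complement with equal probabilities respects the known marginals. So the least possible expectation of $U(D_\sigma)$ is $L-4m-M^*$.

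Set $r(e)=M+4m-L$, which is negative. The optimal guarantee at $\{e\}$ is then $\max\{0,M-M^*\}$. Quitting at once is optimal if and only if $M^*\ge M$. ∎
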